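# Lower Bounds for Parking Permits with Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to lower-order terms, the deterministic competitive ratios of the capacitated parking permit problems studied by de Lima, San Felice and Lee. Permits may start on any day, $K$ denotes the number of distinct permit lengths, and running time is not restricted. The best lower bound known to us for these problems was $K$, which holds already without capacities.

If the number of capacities and the prices are arbitrary, we show that the ratio is exactly $4K$. In the orthogonal problem, each price is the product of a length factor and one of $L$ capacity factors. Here we prove a lower bound of $K+(L-1)/16$ whenever $K\ge L^3$, which is $K+\Omega(K^{1/3})$ when $L$ is unrestricted. We also give a $(K+O(K^{6/7}))$-competitive algorithm for every $L$, where the earlier bound was $4KL$. Thus capacities multiply the worst-case ratio by four in general, whereas under orthogonal prices they add an unbounded but sublinear term.

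For the group parking permit problem, in which a group permit costs as much as $M$ single permits, we prove a lower bound of $K+1-1/M$. This separates it from the multi parking permit problem, whose ratio we show to be exactly $K$.

*Keywords:* parking permit, leasing optimization, online algorithms, lower bounds, online bidding

## 1. Introduction

Marta runs a courier firm and rents bays for her vans at a depot. Each morning she learns how many bays she needs that day. The depot offers contracts of several durations and sizes, with discounts for long contracts and for large ones. So Marta can regret a purchase in two ways: it may have the wrong duration, or the wrong size. How much does the second risk add to the first? We show that the answer depends on how the depot sets its prices.

**Problem 1 (2D Parking Permit [5] (2DPP)).** A *price list* is a finite set of permit types, each with a length, a capacity and a positive cost. A permit of length $\delta$ that starts on day $\hat t$ is *active* on $[\hat t,\hat t+\delta)$. Demands $r_0,r_1,\ldots\in\mathbb Z_+$ arrive one per day. On seeing $r_t$ we must *cover* day $t$, that is, own active permits of total capacity at least $r_t$. Purchases are final, and the goal is to minimize their cost.

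We write $\delta_1<\cdots<\delta_K$ for the distinct lengths and $m$ for the number of types. (In the treatment of 2DPP in [4], the letter $K$ stands for our $m$.)

**Problem 2 (Orthogonal 2D Parking Permit [4] (O2DPP)).** This is 2DPP with $K$ lengths and $L$ capacities, where the type of length $\delta_k$ and capacity $\phi_\ell$ costs $\gamma_k\mu_\ell$.

The **multi parking permit problem** (MPP) is the case $L=1$, $\phi_1=\mu_1=1$. Meyerson's **parking permit problem** (PP) [8] further requires $r_t\le1$. The **group parking permit problem** (GPP) is the case $\phi=(1,\infty)$, $\mu=(1,M)$ with $M\ge1$. Its two kinds of permits are called *single* and *group* permits.

An algorithm is $c$-competitive on a list if it always pays at most $c\cdot\mathrm{opt}$ plus a constant depending on the list. The *ratio* of a class of lists is the infimum of the values $c$ that are attainable on every list in the class. All algorithms in this paper are deterministic.

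**Related Work.** Meyerson [8] proved that PP has ratio $\Theta(K)$, and Coester and Turoczy [3] recently proved that it is exactly $K$. Hu *et al.* [5] introduced 2DPP. De Lima, San Felice and Lee [4] introduced MPP, GPP and O2DPP. Using their own algorithms and the covering algorithm of Koufogiannakis and Young [7], they obtained upper bounds of $4K$ for MPP, $8K$ for GPP, $4KL$ for O2DPP and $4m$ for 2DPP. Each bound improves by a factor of four in the Interval Model, where lengths divide each other and permits start at multiples of their length. They asked whether time and capacity are independent sources of difficulty, and named an $O(K)$-competitive algorithm for O2DPP as one test of this.

With one long permit length, the problems resemble ski rental [6], capital investment [1] and online bidding, whose ratio is $4$ [2]. Wang, Li and Liang [9] gave a $2$-competitive algorithm for multiple demands with an on-demand option and one lease type.

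**Our Contribution.** We prove three lower bounds above $K$, and give algorithms which show that their leading terms are optimal.

- For 2DPP with $K$ lengths and any number of types, the ratio is exactly $4K$ (Theorem 12). The lower bound uses exponentially many types.
- For O2DPP with $K\ge L^3$, the ratio is at least $K+(L-1)/16$ (Theorem 14). For every $L$ it is at most $K+O(K^{6/7})$ (Theorem 18).
- For GPP, the ratio is at least $K+1-1/M$ (Theorem 10), while for MPP it is exactly $K$ (Theorem 9).

So O2DPP passes the test proposed in [4], even with leading constant $1$. Nevertheless the two difficulties do not simply add: capacities alone have ratio at most $4$, yet they raise the ratio of PP by $\Omega(K^{1/3})$.

The lower bounds are unconditional and hold with or without the Interval Model. The algorithms do not assume that model, and we do not claim that they run in polynomial time.

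Our adversaries follow the recursive pattern of [8], with the level-by-level induction and idle gaps of [3]. We also take from [3] the idea of charging a purchase to dual payments in the window that precedes it. The main new steps are Lemma 13, which extracts a constant from each additional capacity, and Lemma 17, which limits the money lost to upgrades under orthogonal prices.

**Organization of the Paper.** Section 2 develops the common tools. Sections 3, 4 and 5 treat MPP, GPP and 2DPP. Section 6 collects the bounds and the remaining gaps.

## 2. Blocks and Payments

We may assume that an algorithm buys permits only on days of positive demand, and that each permit starts on the day it is bought. Indeed, a purchase can be postponed to the first such day on which it is of use.

### 2.1. Blocks

Each lower bound uses a list that depends on a parameter $\Gamma\to\infty$, with all other parameters fixed. Once the costs are chosen, let $N$ be an integer such that $N$ times the smallest cost is at least $\Gamma$ times the largest cost. Set $\delta_k:=(2N)^k$, including $\delta_0:=1$.

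A *$k$-block* is an interval $[c\delta_k,(c+1)\delta_k)$ with $c\in\mathbb Z_+$. A permit is *aligned* if its interval is a block.

A *$k$-strategy* generates demands in a $k$-block, adaptively, in *rounds*. The rounds occupy the first, third, fifth, … $(k-1)$-blocks, and all other days have demand zero. Hence a permit of length at most $\delta_{k-1}$ bought in one round is useless in the next.

For $k=1$ a round is a single demand. For $k\ge2$ it is a play of a $(k-1)$-strategy. If the algorithm buys a permit longer than $\delta_{k-1}$, the round is *cut* at the end of that day. Otherwise it is *complete*. Guarantees for a $k$-strategy concern only complete plays, those in which nothing longer than $\delta_k$ is bought.

For such a play, let $A$ be the algorithm's spending. Let $a$ be the least cost of covering its demands by aligned permits of length at most $\delta_k$. We write $U\lesssim V$ for $U\le V+O(A/\Gamma)$, where the constant depends only on the fixed parameters. These inequalities can be summed over the rounds of a play.

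All our strategies satisfy the following conditions, as will be immediate from their definitions.

**Hypothesis 3 (Separation).** The first demand of each round is uncovered when it arrives. The whole play can be covered by one aligned permit of length $\delta_k$. For $k\ge2$, each round can be covered by one aligned permit of length $\delta_{k-1}$ that costs $O(1/\Gamma)$ times as much as any permit of length $\delta_k$ that cuts the round.

**Fact 4.** *(i) If a play uses all $N$ rounds, then $a\lesssim0$. (ii) For $k\ge2$, the optima of the cut rounds sum to $O(A/\Gamma)$. Hence $a\lesssim X$, where $X$ is the sum of the optima of the complete rounds. (iii) A $K$-strategy with $A\gtrsim ca$ gives a lower bound of $c-O(1/\Gamma)$.*

*Proof.* Each round forces a purchase, so (i) follows from the choice of $N$. For (ii), charge each cut round to the purchase that cuts it. For (iii), repeat the strategy in every second $K$-block. The algorithm's cost tends to infinity, so additive constants do not matter. □

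By (i), every guarantee stated below is trivial for a play that runs out of rounds. We omit this case from now on.

In a *ranked list*, types and demands have positive integer *ranks* instead of capacities. A day is covered if some active permit has rank at least that of the demand. An algorithm is *lazy* if it buys only on uncovered days, and then buys one permit, which covers the day.

**Fact 5.** *A lower bound obtained through Fact 4 against lazy algorithms on a ranked list also holds for 2DPP, with rank $j$ read as capacity or demand $N^j$.*

*Proof.* Given an algorithm for 2DPP, simulate a lazy one as follows. On an uncovered day, buy a fresh copy of one of the original algorithm's active permits of sufficient rank. The copy lasts at least as long as the original, so no permit is copied twice.

If there is no such permit, the original algorithm has at least $N$ active permits, all bought in the current $K$-block. It has then paid at least $\Gamma a$, and we end the play in this block. □

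**Lemma 6.** *Consider a ranked list in which length $\delta_k$ and rank $\ell$ cost $\Gamma^k\mu_\ell$, with $\mu$ increasing. Suppose no active permit has rank at least $j$. Then there is a $k$-strategy that uses only rank $j$ and has $A\gtrsim ka$.*

*Proof.* Play the corresponding $(k-1)$-strategy in every round, and stop when a permit of length $\delta_k$ is bought. That permit costs at least $a$. For $k\ge2$, the complete rounds cost $\gtrsim(k-1)X\gtrsim(k-1)a$. □

We call this the *pure* strategy of rank $j$. It is essentially the adversary of [3].

### 2.2. Payments

Our algorithms assign a *payment* $y_t\ge0$ to each day. Write $y(I):=\sum_{t\in I}y_t$, and let $Y$ be the total payment. We maintain, for every multiset $S$ of permits,

$$\mathrm{cost}(S)\ \ge\ y(\{\text{days so far that } S \text{ covers}\}).\tag{1}$$

In particular, $Y\le\mathrm{opt}$.

If day $t$ is already covered when it arrives, set $y_t:=0$. Otherwise call $t$ a *paying day*, and let $y_t$ be the largest value that preserves (1). Then some multiset $S_t$ covers day $t$ and satisfies (1) with equality.

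Let $W_k(t):=(t-\delta_k,t]$, where negative days have payment zero.

**Lemma 7.** *Let $R\subseteq S_t$ consist of permits of length $\delta_k$ that are active on day $t$. Let $R'$ be a multiset of permits which, on each day of a set $I$, supplies at least the total capacity of $R$. Then*
$$\mathrm{cost}(R)\le\mathrm{cost}(R')+y(W_k(t)\setminus I).$$
*In particular, $\mathrm{cost}(R)\le y(W_k(t))$.*

*Proof.* Replace $R$ by $R'$ in $S_t$. Any day up to $t$ that ceases to be covered lies in $W_k(t)\setminus I$. Compare (1) for the new multiset with the equality for $S_t$. □

**Fact 8.** *Let $t_1<t_2<\cdots$ and $\alpha>0$. Suppose that $y(W_k(t_{i+1}))\ge(1+\alpha)\,y(W_k(t_i))$ whenever $t_{i+1}<t_i+\delta_k$. Then $\sum_i y(W_k(t_i))\le(1+1/\alpha)Y$.*

*Proof.* At least a fraction $\alpha/(1+\alpha)$ of the payment in each window lies outside all the earlier windows. □

## 3. The Multi Parking Permit Problem

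We first show that multiple demands alone do not increase the ratio.

**Theorem 9.** *2DPP with $m$ types has an $m$-competitive algorithm. Consequently MPP has ratio exactly $K$, and 2DPP with $m$ types has ratio exactly $m$.*

*Proof.* On a paying day $t$, buy copies of each type until we have at least as many active copies as $S_t$ has. This covers the day.

Fix a type, of length $\delta_k$, and let $t$ be the last day on which we buy it. The copies bought during $W_k(t)$ are exactly those active on day $t$, and $S_t$ has the same number active. By Lemma 7 they cost at most $y(W_k(t))$. Repeat the argument with the last purchase before $W_k(t)$, and so on. The windows obtained are disjoint, so this type costs at most $Y\le\mathrm{opt}$ in total.

The matching lower bounds come from PP, by [3] or Lemma 6. □

## 4. The Group Parking Permit Problem

Group permits add the excess $1-1/M$ of ski rental to the lower bound for PP. Our induction has to account for long single permits that the algorithm buys in advance.

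**Theorem 10.** *For all $K\ge1$ and $M\ge1$, GPP has ratio at least $K+1-1/M$.*

*Proof.* Let $\gamma_k:=\Gamma^k$. Every demand we issue is one more than the number of active single permits. The $k$-strategy plays the $(k-1)$-strategy in each round, and stops when a group permit of length $\delta_k$ is bought.

Suppose $x$ longer single permits are active during the play. We claim that
$$A\gtrsim\Big(k+1-\frac{x+1}{M}\Big)a.\tag{2}$$
Let $j$ be the number of single permits of length $\delta_k$ bought in the play. The algorithm spends at least $(j+M)\gamma_k$ on this length, and $a\le M\gamma_k$.

Let $k=1$. If $x+1\ge M$, then (2) follows from $A\ge a$. Otherwise, since no demand exceeds $x+j+1$,
$$A\ge(x+j+1)\gamma_1+(M-x-1)\gamma_1\ge a+\frac{M-x-1}{M}\,a.$$

Let $k\ge2$, and put $\kappa:=\max\{0,\ k-(x+j+1)/M\}$. Each complete round begins with at most $x+j$ active single permits. By induction and Fact 4, these rounds cost $\gtrsim\kappa X\gtrsim\kappa a$. Thus $A\gtrsim(\kappa+(j+M)/M)a$, which implies (2).

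Finally, take $k=K$ and $x=0$. □

## 5. The 2D Parking Permit Problem

### 5.1. Generic 2D Parking Permit

We use the lower bound for online bidding (see [2]), with a proof for completeness.

**Fact 11.** *For every $c\in(0,4)$ there is an $n$ such that every integer sequence $0=h_0<h_1<\cdots<h_q=n$ has an index $j$ with $h_1+\cdots+h_j\ge c(h_{j-1}+1)$.*

*Proof.* Suppose a sequence has no such index. Then $h_j<4(h_{j-1}+1)$ for all $j$, so $q\to\infty$ as $n\to\infty$.

Fix $c'\in(c,4)$ and let $s_j:=h_1+\cdots+h_j$. Since $h_j\ge j$, there is a $j_0\ge3$, independent of $n$, such that $s_j<c'h_{j-1}=c'(s_{j-1}-s_{j-2})$ for $j\ge j_0$. For these $j$, the quotients $z_j:=s_j/s_{j-1}$ satisfy
$$1<z_j<c'(1-1/z_{j-1})\le(c'/4)\,z_{j-1}.$$
As $z_{j_0}<4$, this is impossible for large $q$. □

**Theorem 12.** *2DPP with $K$ lengths and an unrestricted number of types has ratio exactly $4K$.*

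*Proof.* *Lower bound.* Fix $c<4$ and take $n$ from Fact 11. We build ranked lists $\mathcal L_k$. The list $\mathcal L_0$ has one rank and no types.

To form $\mathcal L_k$, take $n$ copies of $\mathcal L_{k-1}$ on consecutive, increasing ranges of ranks. Scale them so that every type costs at least $\Gamma$ times as much as every type in an earlier copy. Let $C>0$ be at least $\Gamma$ times every cost so far. Add $n$ types of length $\delta_k$, where the $i$-th costs $iC$ and has the top rank of copy $i$.

Consider any of the nested copies of $\mathcal L_k$ in $\mathcal L_K$, with $C$ scaled accordingly. Suppose all active permits have ranks below its range. We construct a $k$-strategy that uses only its ranks and has $A\gtrsim ck\,a$.

Let $h_1<h_2<\cdots$ be the indices of this list's types of length $\delta_k$ that the algorithm buys, and let $h_0:=0$. After $j$ such purchases, play rounds on copy $h_j+1$ of $\mathcal L_{k-1}$. All active longer permits have ranks below that copy, as the induction requires. Stop as soon as
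$$h_1+\cdots+h_j\ge c(h_{j-1}+1).$$
By Fact 11, this happens at the latest when $h_j=n$.

A lazy algorithm can buy another type of length $\delta_k$ only if its rank lies above the range of our list. Such a type costs at least $\Gamma nC\ge\Gamma a$. In that event we stop, and the guarantee is trivial.

Otherwise, type $h_{j-1}+1$ covers the whole play, so $a\le(h_{j-1}+1)C$. Hence the algorithm spends at least $ca$ on length $\delta_k$. For $k\ge2$, the complete rounds cost $\gtrsim c(k-1)X\gtrsim c(k-1)a$. This proves the guarantee, and Facts 4 and 5 give the bound $cK$.

*Upper bound.* For each length $\delta_k$, remember the last bundle of permits bought and its budget. The budget drops to zero when the bundle expires.

On a paying day $t$, let $R_k$ consist of the active permits of length $\delta_k$ in $S_t$. If $\mathrm{cost}(R_k)$ exceeds the budget, set the budget to $2y(W_k(t))$. Then buy a bundle of length $\delta_k$ of maximum capacity among those whose cost is within the budget.

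By Lemma 7, every budget is now at least $\mathrm{cost}(R_k)$, so the day is covered. The same lemma shows that the purchase days satisfy Fact 8 with $\alpha=1$. Each length therefore costs at most $4Y$. □

### 5.2. A Lower Bound for Orthogonal 2D Parking Permit

The previous construction gives each length its own scale of prices, which an orthogonal list cannot do. We use nearly equal prices instead. An algorithm that buys spare capacity loses a little at many lengths. One that does not can be forced to upgrade, and then it loses almost a whole permit.

Fix $L\ge2$ and put
$$\eta:=1/L^2,\qquad\omega:=L^2/4.$$
Consider the ranked list with ranks $1,\ldots,L$ and costs $\gamma_k\mu_\ell$, where $\gamma_k:=\Gamma^k$ and $\mu_\ell:=(1+\eta)^\ell$. Except for pure strategies, the strategies below are started only when no permit is active.

**Lemma 13.** *Let $1\le s<L$, $e:=(s-1)/16$ and $k_0\ge L^2$. Suppose a $k_0$-strategy uses ranks at most $s$ and has $A\gtrsim(k_0+e)a$. Then some $(k_0+L^2)$-strategy uses ranks at most $s+1$ and has $A\gtrsim(k_0+L^2+e+1/16)a$.*

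*Proof.* For a play, define $b$ in the same way as $a$, but counting only the demands of rank $s+1$. For $k=k_0,\ldots,k_0+L^2$ we construct a $k$-strategy with
$$A\gtrsim(k+e)a+\max\{x_ka,\ \omega b\},\qquad x_k:=\min\Big\{\frac{(k-k_0)\eta}{4},\ \frac1{16}\Big\}.\tag{3}$$
The given strategy has $b=0$, so it works for $k=k_0$. The last value of $k$ gives the lemma.

Let $k>k_0$ and $\rho:=k-1+e$. Scale costs so that $\gamma_k\mu_s=1$. Then $a\le1+\eta\le2$ in every play.

In *Phase 1*, play the $(k-1)$-strategy until the algorithm buys a permit of length $\delta_k$. Let $j$ be its rank and $\pi$ its cost. Since $s\le L-1$,
$$\pi\ge(1+\eta)^{-(s-1)}\ge1-(L-2)\eta.\tag{4}$$
Let $X$ and $B$ be the sums of $a$ and $b$ over the complete rounds of this phase. These rounds cost $\gtrsim\rho X+\max\{x_{k-1}X,\omega B\}$.

If we stop now, Fact 4 gives $a\lesssim X$ and $b\lesssim B$, so
$$A\gtrsim(k+e)a+\max\{x_{k-1}a,\ \omega B\}+(\pi-a).\tag{5}$$
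We divide the proof into three cases.

1. **$j>s$.** We stop. Since $\pi\ge1+\eta\ge a$, inequality (5) gives the term $\omega b$ in (3). For the other term, if $B\ge\eta/2$, then $\omega B\ge1/8\ge x_ka$. If $B<\eta/2$, cover the demands of rank at most $s$ by one permit of cost $1$. This shows $a\lesssim1+B$, so $\pi-a\gtrsim\eta/2\ge\eta a/4$. Again (3) follows.

2. **$j\le s$ and $\pi\ge(1+\eta)X$.** We stop. Here $\pi-a\gtrsim\eta a$, so (5) implies (3).

3. **$j\le s$ and $\pi<(1+\eta)X$.** As $\pi\le1$, we have $X>\pi-\eta$. In *Phase 2*, play the pure $(k-1)$-strategy of rank $s$ if $j<s$, and of rank $s+1$ if $j=s$. Stop at the next purchase of length $\delta_k$, which costs at least $1\ge a-\eta$.

   Let $Z$ be the sum of the optima of the complete rounds of Phase 2. By Lemma 6, they cost $\gtrsim(k-1)Z$. Put $Z_0:=\min\{Z,\max\{0,a-X\}\}$. Since $a\lesssim X+Z$, we have $a\lesssim X+Z_0$. Moreover, by (4),
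   $$Z_0\le1+2\eta-\pi\le1/L.\tag{6}$$
   Using $k-1\ge\omega$, we obtain
   $$\begin{aligned}A&\gtrsim\rho X+\omega B+(k-1)Z+\pi+a-\eta\\&\gtrsim(k+e)a+\omega(B+Z-Z_0)+(\pi-\eta-eZ_0).\end{aligned}$$
   By (4), $\pi-\eta\ge1-(L-1)/L^2\ge3/4$. By (6), $eZ_0\le1/16$. So the last bracket is at least $11/16$, which exceeds $x_ka$.

   It remains to obtain the term $\omega b$. If $j<s$, Phase 2 has no demand of rank $s+1$, so $b\lesssim B$. If $j=s$, then $b\lesssim B+Z$. In this case $\pi=1$, so (6) gives $\omega Z_0\le2\eta\omega=1/2$, which the last bracket pays for. □

**Theorem 14.** *If $K\ge L^3$, then O2DPP with $K$ lengths and $L$ capacities has ratio at least $K+(L-1)/16$. With $L$ unrestricted, the ratio is at least $K+(\lfloor K^{1/3}\rfloor-1)/16$.*

*Proof.* The case $L=1$ is Lemma 6. Otherwise start with the pure strategy of rank $1$ at level $K-(L-1)L^2\ge L^2$, and apply Lemma 13 for $s=1,\ldots,L-1$. Conclude by Facts 4 and 5. The resulting list is orthogonal, with $\phi_\ell=N^\ell$. □

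### 5.3. An Algorithm for Orthogonal 2D Parking Permit

We now show that no orthogonal construction can improve the leading term of Theorem 14. Assume $K$ is large, and let $\epsilon:=K^{-1/7}\le1/2$.

Scan the lengths from longest to shortest. Keep the first, and after that keep a length only if its factor $\gamma$ is at most $1/(1+\epsilon)$ times that of the last length kept. This raises opt by a factor of at most $1+\epsilon$. After renumbering, at most $K$ lengths remain and $\gamma_{k+1}\ge(1+\epsilon)\gamma_k$.

The *price* of a multiset of permits is the sum of their factors $\mu_\ell$. Let $\mathrm{cap}(q)$ be the largest total capacity obtainable for price at most $q$. This function is non-decreasing and superadditive. A *bundle of budget $q$* attains $\mathrm{cap}(q)$, and at length $\delta_k$ it costs at most $\gamma_kq$.

Define the *densities*
$$D_k(t):=y(W_k(t))/\gamma_k,\qquad D^*(t):=\max_kD_k(t).$$
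On a paying day, let $P_k(t)$ be the price of the active permits of length $\delta_k$ in $S_t$. By Lemma 7 and the choice of $S_t$,
$$P_k(t)\le D_k(t),\qquad r_t\le\sum_k\mathrm{cap}(P_k(t)).\tag{7}$$

For each length, the algorithm keeps a *reserve budget* and a *main budget*. Both start at zero. Each returns to zero when the purchase that last set it expires.

**Algorithm AlgO2DPP:** on each paying day $t$, for each $k$,

**Step 1.** If $\epsilon D_k(t)$ exceeds the reserve budget, set that budget to $2\epsilon D_k(t)$ and buy *two* bundles of length $\delta_k$ with it.

**Step 2.** If $P_k(t)$ exceeds both $\epsilon D_k(t)$ and the main budget, set the main budget to $(1+\epsilon)D_k(t)$ and buy one bundle of length $\delta_k$ with it.

Afterwards, for each $k$, the first reserve bundle or the main bundle has capacity at least $\mathrm{cap}(P_k(t))$. So the day is covered, and the second reserve bundle is spare.

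The days of Step 1 purchases satisfy Fact 8 with $\alpha=1$. Hence all reserves together cost at most $8\epsilon KY$. By (7), main purchases have the following property, which gives Fact 8 with $\alpha=\epsilon$:

> (G) If main bundles of length $\delta_k$ are bought on days $t<t'<t+\delta_k$, then $D_k(t')>(1+\epsilon)D_k(t)$.

The spare bundle limits the number of paying days inside dense windows.

**Lemma 15.** $\sum_{t\text{ paying}}\gamma_1D^*(t)\le4K^2Y/\epsilon^2$.

*Proof.* Let $J$ be the set of indices $k$ for which Step 1 or Step 2 buys on the paying day $t$. We claim that some $k\in J$ has $D_k(t)\ge\epsilon D^*(t)/K$.

This is clear if an index attaining $D^*(t)$ is in $J$. Otherwise, counting the spare bundle at that index, the algorithm began the day with capacity at least
$$\mathrm{cap}(\epsilon D^*(t))+\sum_{k\notin J}\mathrm{cap}(P_k(t)).$$
This is less than $r_t$. By (7) and superadditivity, $\mathrm{cap}(\epsilon D^*(t))<\mathrm{cap}(\sum_{k\in J}P_k(t))$. So $\sum_{k\in J}D_k(t)>\epsilon D^*(t)$, and the claim follows.

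For this $k$, we have $\gamma_1D^*(t)\le(K/\epsilon)\,y(W_k(t))$. By Fact 8, the sum of $y(W_k(t))$ over all purchases is at most $K(3+1/\epsilon)Y\le4KY/\epsilon$. □

Next we define a potential. Put $\theta:=K^{-4}$, and choose an integer $g=O(\epsilon^{-1}\lg K)$ such that
$$\gamma_{k-g}\le\epsilon^3\gamma_k/192\quad\text{for all }k>g.\tag{8}$$
For $p>0$, a *$(p,k)$-family* is a set of pairwise disjoint intervals $u$, each labelled with an index $j\le k$ such that $|u|\le\delta_j$ and $y(u)\ge p\gamma_j$. Let $y^p(I)$ be the total payment of those days $t\in I$ with $y_t\ge\theta p\gamma_1$.

Let $\Psi_k(p)$ be the maximum of $y^p(\bigcup\mathcal U)$ over $(p,k)$-families $\mathcal U$. Fix a maximizer $\mathcal U_k(p)$, and call its union $U_k(p)$.

The value $\Psi_k(p)$ is non-decreasing in $k$. The days with $y_t\ge p\gamma_1$, taken as singletons, form a $(p,1)$-family. Therefore, by telescoping,
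$$\sum_{k>g}\big(\Psi_k(p)-\Psi_{k-g}(p)\big)\le g\cdot y(\{t:\theta p\gamma_1\le y_t<p\gamma_1\}).\tag{9}$$

For $k>g$ and an interval $w$, define its *gain* by
$$G_k(p,w):=y^p\big(w\setminus U_{k-g}(p)\big)-2p\gamma_{k-g}.$$

**Lemma 16.** *Let $w_1,w_2,\ldots$ be disjoint intervals of exactly $\delta_k$ days, with $y(w_i)\ge p\gamma_k$. Then $\sum_iG_k(p,w_i)\le\Psi_k(p)-\Psi_{k-g}(p)$.*

*Proof.* Add the $w_i$ to $\mathcal U_{k-g}(p)$ and delete their days from the old intervals. An old interval is shorter than every $w_i$, so what remains of it is an interval. Discard the remainders that no longer meet the payment requirement of their labels.

Each discarded remainder has payment below $p\gamma_{k-g}$. If it is nonempty, its old interval crosses an end of some $w_i$, and there are at most two such intervals for each $i$. We are left with a $(p,k)$-family of value at least $\Psi_{k-g}(p)+\sum_iG_k(p,w_i)$. □

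Consider consecutive main purchases of length $\delta_k$, on days $t<t'$. The *overlap* of the first is $V:=y(W_k(t)\cap W_k(t'))$. The last purchase has overlap zero. Call a purchase *wasteful* if $V\ge\epsilon\,y(W_k(t))$.

**Lemma 17.** *The overlaps of the wasteful purchases with $k>g$ sum to $O(\epsilon^{-5}\lg^2K)\,Y$.*

*Proof.* Fix one such purchase, and write $w:=W_k(t)$, $w':=W_k(t')$ and $D:=D_k(t)$. Thus $V\ge\epsilon\gamma_kD>0$.

Let $\lambda:=1+\epsilon^2/4$. Let $p$ and $p'$ be the largest integer powers of $\lambda$ that do not exceed $D$ and $(1+\epsilon)D$, respectively. Then $y(w)\ge p\gamma_k$, and (G) gives $y(w')\ge p'\gamma_k$.

*An exchange.* Take the intervals of $\mathcal U_{k-g}(p)$ that meet $w\setminus w'$, and those of $\mathcal U_{k-g}(p')$ that meet $w\cap w'$. In each collection, at most two intervals extend beyond the set they meet. So the factors $\gamma_j$ of their labels sum to at most
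$$\begin{aligned}\frac{\gamma_kD-V}{p}+\frac V{p'}+4\gamma_{k-g}&\le\lambda\gamma_k-\frac{\epsilon V}{2D}+\frac{\epsilon^2\gamma_k}{8}\\&\le\gamma_k-\frac{\epsilon V}{8D},\end{aligned}$$
where we used (8) and $\epsilon^2\gamma_k\le\epsilon V/D$.

Let $R$ consist of the active permits of length $\delta_k$ in $S_t$. On each chosen interval, with label $j$, place permits of length $\delta_j$ with the same capacities as those of $R$. By orthogonality they cost $\gamma_jP_k(t)$. Lemma 7 and $P_k(t)>\epsilon D$ now give
$$y\big((w\setminus w')\setminus U_{k-g}(p)\big)+y\big((w\cap w')\setminus U_{k-g}(p')\big)\ge\epsilon^2V/8.\tag{10}$$

*Small payments.* We wish to replace $y$ in (10) by $y^p$ and $y^{p'}$. This drops only days of $w$ whose payment is below $2\theta D\gamma_1$.

Let $\beta:=\epsilon^3/32$. The days $\tau\in w$ with $D_k(\tau)\le\beta D$ have total payment at most $\beta\gamma_kD$, because the window of the last such day contains them all. Let $\nu$ be the number of paying days $\tau\in w$ with $D_k(\tau)>\beta D$. The replacement loses at most $\beta\gamma_kD+2\theta\gamma_1D\nu$.

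By (8),
$$\beta\gamma_kD+2(p+p')\gamma_{k-g}\le\epsilon^3\gamma_kD/16\le\epsilon^2V/16.$$
Hence (10) yields
$$\epsilon^2V/16\le G_k(p,w)+G_k(p',w')+2\theta\gamma_1D\nu.\tag{11}$$

*Summing the gains.* Fix $k$. Two wasteful purchases with the same $p$, or with the same $p'$, have densities within a factor $\lambda<1+\epsilon$. By (G), they are at least $\delta_k$ days apart.

So the windows $w$ with a given $p$ are disjoint. Since $w'\subseteq(t-\delta_k,t+\delta_k)$, the windows $w'$ with a given $p'$ split, alternately, into two collections of disjoint intervals.

Apply Lemma 16 to these three collections, and then apply (9). Each day appears on the right of (9) for at most $1+\log_\lambda(1/\theta)$ powers of $\lambda$. Thus all the gains in (11) sum to at most
$$3g\big(1+\log_\lambda(1/\theta)\big)Y=O(\epsilon^{-3}\lg^2K)\,Y.$$

*Summing the last term.* Fix $k$ and a paying day $\tau$. The purchases whose $\nu$ counts $\tau$ are made during $[\tau,\tau+\delta_k)$ and have $D<D^*(\tau)/\beta$. By (G), their densities sum to at most $2D^*(\tau)/(\epsilon\beta)$. By Lemma 15, the last terms of (11) therefore sum to at most
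$$\frac{4\theta K}{\epsilon\beta}\cdot\frac{4K^2Y}{\epsilon^2}=\frac{512\,Y}{K\epsilon^6}=O(Y).$$
Multiplying the sum of (11) by $16/\epsilon^2$ proves the lemma. □

**Theorem 18.** *O2DPP with $K$ lengths has a $(K+O(K^{6/7}))$-competitive algorithm, with an absolute constant that does not depend on $L$. In particular, so does GPP, for every $M$.*

*Proof.* For bounded $K$, use Theorem 12. Otherwise, let $T_k$ be the sum of $y(W_k(t))$ over the main purchases of length $\delta_k$. These purchases cost at most $(1+\epsilon)T_k$.

For $k\le g$, Fact 8 gives $T_k\le2Y/\epsilon$. For $k>g$, the value $T_k$ is at most $Y$ plus the sum of the overlaps, and the purchases that are not wasteful contribute at most $\epsilon T_k$ to that sum. By Lemma 17, the total cost, including reserves, is at most
$$8\epsilon KY+(1+\epsilon)\left(\frac{2g}{\epsilon}+\frac{K+O(\epsilon^{-5}\lg^2K)}{1-\epsilon}\right)Y.$$
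Since $Y\le(1+\epsilon)\,\mathrm{opt}$ and $\epsilon=K^{-1/7}$, this is at most $(K+O(K^{6/7}))\,\mathrm{opt}$. □

## 6. Discussion

**Summary of Results.** Table 1 compares our bounds with those in [4]. In each row, the new lower and upper bounds have the same leading term.

| problem | upper bound in [4] | lower bound | upper bound here |
|---|---|---|---|
| MPP | $4K$ | $K$ [3] | $K$ |
| GPP | $8K$ | $K+1-1/M$ | $\min\{2K,\ K+O(K^{6/7})\}$ |
| O2DPP, $L$ unrestricted | $4KL$ | $K+\Omega(K^{1/3})$ | $K+O(K^{6/7})$ |
| 2DPP, $m$ types | $4m$ | $m$ [3] | $m$ |
| 2DPP, $K$ lengths, $m$ unrestricted | $4m$ | $4K$ | $4K$ |

Table 1: Deterministic competitive ratios without the Interval Model. The last column places no restriction on running time.

**Summary of Open Questions.**

1. We have not determined the second-order term for O2DPP. It lies between $\Omega(K^{1/3})$ and $O(K^{6/7})$.
2. For GPP, our lower bound exceeds $K$ by less than $1$. Is the ratio $K+O(1)$?
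3. Theorem 12 uses exponentially many types. How close to $4K$ can one get with polynomially many?
4. AlgO2DPP computes $S_t$ and $\mathrm{cap}$ exactly. Can the ratio $(1+o(1))K$ be attained in polynomial time?
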